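# Exclusivity versus Coverage: Minimax Recovery of Two-Group Prevalence from Short Name Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** List-powered BISG ($\ell$BISG) can recover the prevalence of racial and ethnic groups from name lists if every listed name belongs to a single group. Enforcing this exclusivity shortens the lists. We determine how short they may become for two groups living in $J$ geographic units of comparable size, under Poisson sampling. We assume at least $J$ unlisted names, none too rare, whose association with geography is spread over many names. The name frequencies and unit sizes of the unlisted population are known. Each group's list covers $M$ people, of whom $m$ hold names known to be exclusive. We find, up to constants, the minimax mean squared error for the group share among unlisted people. It depends on a scaled measure $\Lambda$ of name–geography association. For fixed $\Lambda<1$, consistent estimation is possible exactly when $m\to\infty$ and $mM/J\to\infty$. At $\Lambda=1$, the second condition becomes $m^2M/J\to\infty$, and for fixed $\Lambda>1$ it disappears. The bounds hold uniformly through the transition, without logarithmic factors.

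## 1 Introduction

Administrative records often contain names and addresses but not race. Bayesian Improved Surname Geocoding (BISG) fills this gap with two tables, which give the racial composition of each surname and of each geographic unit (Elliott et al., 2009; Imai and Khanna, 2016). Its output can then be used to estimate disparities (McCartan et al., 2025).

Chasalow, Dasanaike and Imai (2026) show that both tables can be replaced. Their method, $\ell$BISG, recovers geographic prevalence from the rates at which residents appear on group-specific name lists. This step requires exclusive lists, meaning that nobody holds a name on another group's list. The authors note that exclusivity costs coverage (their Section 2.4.4) and leave this trade-off for future research.

Their identification argument places no limit on how small the coverage may be. In a finite sample with many units, however, most units may contain no listed person. Meanwhile, the recovery step makes no use of the names of unlisted people. How many people must the lists cover if every record is used optimally, and how many of their names must be exclusive?

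We answer these questions for two groups, in a Poisson model with known margins and the regularity conditions of Section 2. There are $J$ units and $K\ge J$ unlisted names, held by $n$ people. Each list covers $M$ people and has an exclusive core covering $m\le M$. Let $\phi^2$ be Pearson's mean square contingency between name and geography among unlisted people, and let $\Lambda$ be a known lower bound on $n^2\phi^4/(JK)$. Table 1 gives three cases of our main result, Theorem 3.1.

| Association | Minimax mean squared error (capped at one) | Condition for consistency when $M=m$ |
|---|---|---|
| Fixed $\Lambda<1$ | $(1+J/M)/m$ | $m/J^{1/2}\to\infty$ |
| $\Lambda=1$ | $(1+\sqrt{J/M})/m$ | $m/J^{1/3}\to\infty$ |
| Fixed $\Lambda\in(1,2]$ | $1/m$ | $m\to\infty$ |

*Table 1: Rates, up to constants, for the group share among unlisted people.*

The table shows two ways to improve prevalence recovery, and the limit of each. First, long lists of unknown precision can supply the coverage, so that only a small core need be exclusive. Second, unlisted names can supply it instead, but only once $\Lambda$ approaches one. For any fixed $\Lambda<1$, they improve the worst-case error by at most a constant factor.

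### Related literature

Exclusive names are analogous to anchor words in topic models (Arora, Ge and Moitra, 2012). Estimating class shares from labeled examples is studied by Hopkins and King (2010) and Lipton, Wang and Smola (2018). The idea that two conditionally independent views reduce the need for labels is due to Blum and Mitchell (1998). Huang et al. (2018) show that learning a low-rank probability matrix takes a sample size linear in its dimension.

The location of the transition is familiar. It is the Kesten–Stigum threshold for community recovery (Massoulié, 2014; Mossel, Neeman and Sly, 2018), whose bipartite form appears in Florescu and Perkins (2016). Zhang, Moore and Zdeborová (2014), Kanade, Mossel and Schramm (2016), and Cai, Liang and Rakhlin (2016) study classification when some labels are revealed. A recent preprint (arXiv:2612.46457) considers estimation from several networks near the recovery boundary. Our target is a mixture proportion that the unlabeled data do not identify at any sample size, and limits on classification accuracy do not by themselves bound its risk. We know of no earlier minimax rate for this problem.

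Our proofs adapt two existing tools. The estimator uses sums over self-avoiding paths, as in Massoulié (2014) and Hopkins and Steurer (2017). The lower bound uses the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). The function $\omega$ in our rate is the standard mean-field form for percolation with an external field (see Aizenman and Barsky, 1987).

## 2 Methods

Each individual has an observed name $S$, an observed unit $G\in\{1,\dots,J\}$, and an unobserved group $R\in\{0,1\}$. The numbers of records with each name and unit are independent Poisson variables, with means proportional to the population probabilities. We maintain the usual assumption.

**Assumption 2.1 (BISG).** $S\perp\!\!\!\perp G\mid R$.

### 2.1 Lists, cores and the target

There are two disjoint lists, $\mathcal L_0$ and $\mathcal L_1$. Each $\mathcal L_r$ has a designated *core* of names held only by group $r$. The rest of the list, its *periphery*, has unknown composition. The lists in the recovery step of $\ell$BISG have no periphery.

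The other $K$ names are unlisted. Let $n$ be the expected number of people holding them, and let $p_s$ and $w_g$ be the distributions of name and unit among those people. Our target is
$$q=\mathbb P(R=1\mid \text{unlisted}).$$

Write $P_r(g)=\mathbb P(G=g\mid R=r)$, which is also the geographic distribution of the holders of core $r$. The prevalence of group 1 among the unlisted residents of unit $g$ is $qP_1(g)/w_g$. Thus $q$ is both the average of these prevalences and the one unknown factor that converts core rates into them.

**Assumption 2.2 (Design).** The quantities $n,p,w$ are known and $K\ge J$. For a fixed $\varepsilon\in(0,1/25]$ and all $g,s$,
$$\frac{\varepsilon}{J}\le w_g\le\frac1{\varepsilon J},\qquad np_s\ge J^{5/6}K^{-1/2}.$$

Name frequencies may be highly unequal. When $K\ge J^{5/3}$, one expected holder per name satisfies the last condition.

### 2.2 Measuring the information in unlisted names

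Define
$$D^2=\sum_g\frac{\{P_1(g)-P_0(g)\}^2}{w_g},\qquad u_g=\frac{P_1(g)-P_0(g)}{Dw_g},\qquad v_s=D\{\mathbb P(R=1\mid S=s)-q\}.$$
Since $w=(1-q)P_0+qP_1$, the group distributions and the unlisted counts $N_{sg}$ satisfy
$$P_r(g)=w_g\{1+(r-q)Du_g\},\qquad N_{sg}\sim\mathrm{Poisson}\{np_sw_g(1+v_su_g)\}.\tag{1}$$
The mean square contingency of the unlisted table is $\phi^2=\sum_sp_sv_s^2$. Put $\theta=n\phi^2/\sqrt{JK}$.

**Assumption 2.3 (Population and list quality).**

(a) *Distinct groups:* $\varepsilon\le q\le1-\varepsilon$ and $D\ge\varepsilon$.

(b) *Coverage:* each core has at least $m$ expected holders, and each list has at least $M$.

(c) *Informative lists:* $\mathbb P(R=1\mid S\in\mathcal L_1)-\mathbb P(R=1\mid S\in\mathcal L_0)\ge\varepsilon$.

(d) *Diffuse association:* $\theta^2\ge\Lambda$ and $\sum_sp_s^2v_s^4\le\phi^4/(\varepsilon J)$.

The last inequality says that the association is spread over effectively $\varepsilon J$ or more names. For a given design, let $\mathcal P(\Lambda,m,M)$ be the set of populations satisfying Assumptions 2.1 and 2.3. For $0\le\Lambda\le2$, define
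$$\delta=\Lambda-1,\qquad h=\min\{M/J,1\},\qquad z=|\delta|+\sqrt h,\qquad \omega=\max\{\delta,0\}+\frac hz.\tag{2}$$

### 2.3 The estimator

Represent a resident of unit $g$ by the *code* $e_g/\sqrt{w_g}-\sqrt w\in\mathbb R^J$, where $e_g$ is a standard basis vector and $\sqrt w$ is taken entrywise. Let $x_g=\sqrt{w_g}\,u_g$, so that $\|x\|=1$. By (1), the mean code of group $r$ is $(r-q)Dx$. Hence $q$ is the mixing weight at which the two core means cancel.

With small cores, this cancellation is hidden by noise in $J$ dimensions. We therefore first project onto an instrument for $x$. The full lists give an initial instrument, which we improve by passing it between units that share unlisted names.

Standardize the unlisted table as
$$X_{sg}=\frac{N_{sg}-np_sw_g}{(np_sw_g)^{1/2}(JK)^{1/4}}.$$
A *path* of length $2k$ is a sequence $\gamma=(g_0,s_1,g_1,\dots,s_k,g_k)$ with no repeated unit or name. Put $X_\gamma=\prod_{i=1}^kX_{s_ig_{i-1}}X_{s_ig_i}$. Let $(H_k)_{gg'}$ be the sum of $X_\gamma$ over paths of length $2k$ from $g$ to $g'$. Each $H_k$ is symmetric, and $H_0=I$.

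**Algorithm 1 (Prevalence recovery).**

*Require:* the records, lists and cores; $n,p,w$; and the bounds $M,\Lambda$.

1. Split the listed people into two halves by fair coin flips.
2. In the first half, let $\xi$ be the mean code on $\mathcal L_1$ minus the mean code on $\mathcal L_0$. In the second half, let $\zeta_r$ be the mean code on core $r$. If any of these four samples is empty, return $1/2$.
3. Set $L=\lceil1/(2z)\rceil$. Set $k_0=0$ if $\delta\le\sqrt h$, and $k_0=\lceil(3/\delta)\log(\delta^2/h)\rceil$ otherwise. Let $H=\sum_{k=k_0}^{k_0+L-1}H_k$.
4. Let $\Pi$ be the orthogonal projection onto the span of $H\xi$ and $(w_g^{-1/2})_{g\le J}$.
5. Return the smallest minimizer $\hat q$ of $\|\Pi\{t\zeta_1+(1-t)\zeta_0\}\|$ over $t\in[0,1]$.

### 2.4 Discussion

Exclusivity and coverage enter different steps. The instrument need only point toward $x$, so the lists that produce it can have unknown precision. Exclusivity is used only in Step 5. The second instrument in Step 4 handles populations in which the size of a unit predicts its composition.

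## 3 Results

We first give the minimax rate, and then compare it with what list rates alone can achieve. All proofs are in the Appendix.

### 3.1 The minimax rate

**Theorem 3.1.** *There are positive constants $c,C,J_0$, depending only on $\varepsilon$, with the following property. For every design satisfying Assumption 2.2 with $J\ge J_0$, all $1\le m\le M$, and all $0\le\Lambda\le2$,*
$$c\min\Big\{1,\frac1{m\omega}\Big\}\ \le\ \inf_{\hat q}\sup_{\mathcal P(\Lambda,m,M)}\mathbb E(\hat q-q)^2\ \le\ C\min\Big\{1,\frac1{m\omega}\Big\}.$$
*The infimum is over all estimators based on all records. Algorithm 1 attains the upper bound.*

Substituting (2) gives Table 1. Populations with $\theta^2>2$ are covered by the case $\Lambda=2$.

The constants do not depend on $\Lambda$, so the theorem also describes the transition. Let $M=m$. Consistency then holds exactly when $m/m_*\to\infty$, where
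$$m_*=\begin{cases}\sqrt{J(1-\Lambda)},&\Lambda<1-J^{-1/3},\\ J^{1/3},&|\Lambda-1|\le J^{-1/3},\\ 1/(\Lambda-1),&\Lambda>1+J^{-1/3}.\end{cases}$$

The lower bound has a simple interpretation. In the hard populations, the unlisted table is no more informative than a random network that reveals the relative composition of linked names and units. A core member carries information about $q$ only if this network connects their unit to that of another listed person. The effective sample size $m\omega$ reflects how many core members have such a connection.

### 3.2 Comparison with recovery from list rates

Call an estimator a *list-rate estimator* if it uses the unlisted records only through their total in each unit. The recovery formula in Section 2.3.1 of Chasalow et al. (2026) has this form.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, every list-rate estimator has worst-case risk at least $c\min\{1,(1+J/M)/m\}$ over $\mathcal P(\Lambda,m,M)$. When $M=m$, this bound and the lower bound of Theorem 3.1 hold among populations with fully exclusive lists. When $m\le n$, both also hold for the overall share $\mathbb P(R=1)$.*

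With fully exclusive lists, then, no refinement of the list-rate approach is uniformly consistent unless $m/\sqrt J\to\infty$. Unlisted names lower this requirement to $m/J^{1/3}\to\infty$ at the threshold and to $m\to\infty$ above it.

### 3.3 Nearly exclusive cores

The same rate governs imperfect cores, even when the two are contaminated by different amounts.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, enlarge the class so that a fraction of at most $\lambda\le1/2$ of each core's holders may belong to the other group. The minimax risk is then of order $\lambda^2+\min\{1,1/(m\omega)\}$. Algorithm 1 attains it without knowing $\lambda$.*

## 4 Conclusion

In this model, the trade-off between exclusivity and coverage is summarized by the product $m\omega$. Exclusive names determine the first factor. Informative lists and unlisted names determine the second. This suggests marking a small trusted core within a long list, instead of deleting every doubtful name.

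The results have several limits. They concern two groups, and the estimator uses known margins and a known $\Lambda$. The path sums may be long, and we do not give an efficient way to compute them. The lower bound allows the analyst any fixed name embedding, but it is a worst-case statement. An embedding that does predict group membership can be used to lengthen the lists and so raise $M$. Future work could address more groups, unknown margins, and names rarer than Assumption 2.2 permits.

---

# Appendix

Throughout, $A=1/\varepsilon$. The constants $c,C>0$ depend only on $\varepsilon$ and may change from line to line.

## S1 The upper bound

Assumption 2.3(a) gives $P_r(g)\le Aw_g$. Together with Assumption 2.2, this implies
$$0\le1+v_su_g\le A,\quad D^2\le2A,\quad |u_g|\le A^2,\quad \frac1J\sum_gu_g^2\le A,\quad \frac1K\sum_sv_s^2\le\theta J^{-1/3}.\tag{S1}$$
When $\theta>0$, define the unit vector $y_s=\sqrt{p_s}\,v_s/\phi$. The $X_{sg}$ are independent, with
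$$\mathbb EX_{sg}=\sqrt\theta\,y_sx_g,\qquad \operatorname{Var}X_{sg}=W_{sg}:=\frac{1+v_su_g}{\sqrt{JK}}.$$

### S1.1 Moments of path sums

Sums over $k$ run from $k_0$ to $k_0+L-1$.

**Lemma S1.** *Suppose $\theta>0$, $\rho\ge1$ and $\sum_{s,g}W_{sg}^2\le\rho^2$. Put*
$$T=\sum_k\theta^k,\qquad \ell=2(k_0+L),\qquad \Gamma=\sum_{j=0}^{\ell-2}(\rho/\theta)^j,\qquad B=\frac{2A^5\ell^2\Gamma}J.$$
*Then*
$$\mathbb E\,x^\top Hx\ge T(1-B/2),\qquad \operatorname{Var}(x^\top Hx)\le T^2(e^B-1),$$
$$\mathbb E\|Hx\|^2\le T^2A\Gamma e^B,\qquad \mathbb E\|H\|_F^2\le J\sum_k\rho^{2k}+T^2A^2\Gamma^2e^B.$$

*Proof.* Regard units and names as the two sides of a bipartite graph. Let $\psi$ equal $x$ on units and $y$ on names, and extend $W$ to a symmetric matrix that vanishes within each side. Its operator norm is at most $\rho$. Its entries are at most $A/J$, and its rows have Euclidean norm at most $A/\sqrt J$. Hence, for vertices $a,b$,
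$$(W^j)_{ab}\le\frac{A^2\rho^j}J\ \ (j\ge1),\qquad \sum_g(W^j)_{gb}\le A\rho^j\ \ (j\ge0),\qquad \sum_{g,g'}(W^{2k})_{gg'}\le J\rho^{2k}.\tag{S2}$$

*The mean.* We have $\mathbb E\,x^\top H_kx=\theta^k\sum_\gamma\prod_{a\in\gamma}\psi_a^2$. The sum is the probability of no repeat among $k+1$ independent draws from $(x_g^2)$ and $k$ independent draws from $(y_s^2)$. By (S1), $\sum_gx_g^4\le A^5/J$, and by Assumption 2.3(d), $\sum_sy_s^4\le A/J$. A union bound shows that this probability is at least $1-A^5\ell^2/J\ge1-B/2$.

*An expansion.* Take paths $\gamma,\gamma'$ of lengths $2k,2k'$. On each shared edge, write the second moment as the variance plus the squared mean. This gives
$$\mathbb E[X_\gamma X_{\gamma'}]=\theta^{k+k'}\sum_{F}\ \prod_{ab\in F}\frac{W_{ab}}\theta\prod_{ab\in\gamma\setminus F}\psi_a\psi_b\prod_{ab\in\gamma'\setminus F}\psi_a\psi_b,\tag{S3}$$
where $F$ ranges over subsets of the shared edges.

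The connected components of $F$, which we call *segments*, are vertex-disjoint subpaths of both paths. Describe each segment by its length, its position in each path, and its relative direction. For a given length there are at most $2\ell^2$ descriptions. A *pattern* is the unordered set of these descriptions.

*The variance.* Multiply (S3) by the entries of $x$ at the four path ends and sum over paths. The terms with $F=\emptyset$ give exactly the product of the means.

In the other terms, every position outside the segments carries a factor $\psi_a^2$. Each end of a segment also carries $\psi_a^2$, with one factor from each path. Interior vertices of segments carry none. All terms are therefore nonnegative. For a fixed pattern, we may sum freely over vertices, retaining only the identifications along segments.

Each position outside the segments then sums to one. A segment of length $j$ contributes
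$$\theta^{-j}\sum_{a,b}\psi_a^2(W^j)_{ab}\psi_b^2\le\frac{A^2}J(\rho/\theta)^j,$$
where $a$ and $b$ each range over one side. Patterns with $t$ segments thus contribute at most $\theta^{k+k'}B^t/t!$. Summing over $t\ge1$ and $k,k'$ proves the variance bound.

*The remaining moments.* In $\mathbb E\|Hx\|^2$, the two paths start at a common unit $g$, which has no end weight. Call the component of $F$ containing $g$ the initial segment, allowing length zero. If its length is $j$, it contributes at most
$$\theta^{-j}\sum_{g,b}(W^j)_{gb}\psi_b^2\le A(\rho/\theta)^j.$$
These contributions sum to at most $A\Gamma$. The other segments contribute at most $e^B$, as before.

In $\mathbb E\|H\|_F^2$, the paths share both ends. If one segment contains both ends, then $\gamma=\gamma'$ and $F$ is the entire path. These terms, which include $k=k'=0$, total at most $J\sum_k\rho^{2k}$ by (S2). Otherwise there are disjoint initial and final segments, and each contributes at most $A\Gamma$. ∎

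### S1.2 Proof of the upper bound in Theorem 3.1

We use two consequences of (2): $\omega\le z\le2$ always, and $\omega\le3h/z$ when $\delta\le\sqrt h$.

**Step 1: Reduction to one instrument.** By Chebyshev's inequality, with probability at least $1-32/m$, both list samples have size at least $M/4$ and both core samples have size at least $m/4$. The exceptional event adds at most $64/(m\omega)$ to the risk. We condition on sample sizes outside it.

Then $\xi,\zeta_0,\zeta_1$ and $X$ are independent. The code of a person drawn from any mixture of $P_0$ and $P_1$ has covariance at most $AI$. Therefore
$$\mathbb E\xi=bx,\quad \operatorname{Cov}\xi\preceq\frac CMI,\qquad \mathbb E\zeta_r=(r-q)Dx,\quad \operatorname{Cov}\zeta_r\preceq\frac CmI,$$
where $\varepsilon^2\le b\le C$. Comparing the objective of Algorithm 1 at $\hat q$ and at $q$ gives
$$|\hat q-q|\,D\,\|\Pi x\|\le2\max_r\|\Pi(\zeta_r-\mathbb E\zeta_r)\|.\tag{S4}$$
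The projection $\Pi$ has rank at most two and is independent of $(\zeta_0,\zeta_1)$. Hence $\mathbb E[(\hat q-q)^2\mid X,\xi]\le C/(m\|\Pi x\|^2)$.

Let $f$ be a nonzero multiple of either instrument, so that $\|\Pi x\|\,\|f\|\ge|f^\top x|$. Split according to whether $|f^\top x|\ge|\mathbb Ef^\top x|/2$, and apply Chebyshev's inequality to the complement. This yields
$$\mathbb E(\hat q-q)^2\le C\,\frac{\operatorname{Var}(f^\top x)+\mathbb E\|f\|^2/m}{(\mathbb Ef^\top x)^2}.\tag{S5}$$

**Step 2: Easy cases.** If $\delta\le\sqrt h$ and $z\ge1/2$, then $H=I$ and $\omega\le6h$. Taking $f=\xi$ in (S5) gives $C(1+J/M)/m\le C/(m\omega)$. In all other cases $h<1$, so $M=Jh$, and $\theta^2\ge\Lambda>1/2$.

Let $\tilde u=J^{-1}\sum_gu_g$. The instrument $f=(w_g^{-1/2})$ has $f^\top x=J\tilde u$ and $\|f\|^2\le AJ^2$. Thus (S5) proves the bound if $\tilde u^2\ge\omega/16$.

Finally, the loss is at most one, so the bound also holds if $m\omega$ is less than a large constant $C_0$. We may therefore assume
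$$\tilde u^2\le z/16,\qquad C_0\le m\omega\le M\omega\le Jz^3.$$

**Step 3: Growth of the noise.** Let $\tilde v=K^{-1}\sum_sv_s$. By (S1),
$$\sum_{s,g}W_{sg}^2=1+2\tilde u\tilde v+\frac{\sum_sv_s^2}K\cdot\frac{\sum_gu_g^2}J\le1+\tilde u^2+2A\theta J^{-1/3}.$$
If $C_0\ge(64A)^3$, Lemma S1 therefore applies with $\rho^2=1+(2+\theta)z/32$. Both $\rho^2/\theta^2$ and $\rho^2/\theta$ decrease in $\theta$. Evaluating them at $\theta=\sqrt\Lambda$ gives
$$\frac{\rho^2}{\theta^2}\le\frac{1+z/8}{1+\delta},\qquad \frac{\rho^2}\theta\le\frac{1+z/8}{\sqrt{1+\delta}}.\tag{S6}$$
If $L\ge2$, then $z<1/2$ and both ratios are at most $1+Cz$. Hence $(\rho^2/\theta)^{L-1}\le C$ in every case. The inequality of arithmetic and geometric means gives $T\ge L\theta^{k_0+(L-1)/2}$, so
$$\frac{\sum_k\rho^{2k}}{T^2}\le(\rho/\theta)^{2k_0}\frac{(\rho^2/\theta)^{L-1}}L\le Cz(\rho/\theta)^{2k_0}.\tag{S7}$$

We claim that
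$$\ell\le\frac C{\sqrt h},\qquad \Gamma\le\frac C\omega,\qquad \frac{\sum_k\rho^{2k}}{T^2}\le\frac{Ch}\omega.\tag{S8}$$

If $\delta\le\sqrt h$, then $k_0=0$, $z<1/2$ and $\ell\le C/z$. By (S6), $\Gamma\le C/z$. The claim follows from (S7) and $z\le3h/\omega$.

If $\delta>\sqrt h$, then $z<2\delta$, and (S6) gives $\theta^2/\rho^2\ge1+\delta/2\ge e^{\delta/3}$. Consequently $\Gamma\le C/\delta$ and $(\rho/\theta)^{2k_0}\le h/\delta^2$. Also $\ell\le C\{1+\log(\delta^2/h)\}/\delta\le C/\sqrt h$. The claim follows from (S7) and $\omega\le2\delta$.

**Step 4: Conclusion.** By (S8), $B\le C/(M\omega)$, with $C$ independent of $C_0$. Choose $C_0$ so that $B\le1$, and take $f=H\xi/T$. Lemma S1 and the independence of $H$ and $\xi$ give
$$\mathbb Ef^\top x\ge\frac{\varepsilon^2}2,\qquad \operatorname{Var}(f^\top x)\le C\Big(B+\frac\Gamma M\Big)\le\frac C{M\omega},$$
$$\mathbb E\|f\|^2\le C\Big(\Gamma+\frac{Jh}{M\omega}+\frac{\Gamma^2}M\Big)\le\frac C\omega.$$
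Since $M\ge m$, (S5) bounds the risk by $C/(m\omega)$. ∎

## S2 The lower bound

### S2.1 The hard populations

Draw a fair bit $\sigma\in\{0,1\}$ and independent fair signs $\alpha_g,\beta_s$. Put $\theta_1=\sqrt\Lambda\,(1+J^{-1/3})$ and $\kappa=\theta_1\sqrt{J/K}$, so that $\kappa\le3$. Define
$$u_g^\circ=\frac{\alpha_g}{\sqrt{Jw_g}},\qquad v_s^\circ=\beta_s\sqrt{\frac\kappa{np_s}},\qquad U=\sum_g\sqrt{w_g}\,\alpha_g,\qquad V=\sum_s\sqrt{p_s}\,\beta_s.$$
The means of $u^\circ$ under $w$ and of $v^\circ$ under $p$ are $\bar u=U/\sqrt J$ and $\bar v=V\sqrt{\kappa/n}$. Set $u'=u^\circ-\bar u$ and $v'=v^\circ-\bar v$. By Assumption 2.2,
$$|u_g^\circ|\le\sqrt A,\qquad |v_s^\circ|\le\sqrt{\theta_1}\,J^{-1/6}.$$
The centered variables obey twice these bounds.

Fix $\Delta\in(0,1/2]$, and put $a=\sqrt\varepsilon/8$, $a_0=-a$ and $a_1=a(1+\sigma\Delta)$. Define $P_r(g)=w_g(1+a_ru'_g)$. For $t\in[a_0,a_1]$, say that a name has *slope* $t$ if a fraction $(t-a_0)/(a_1-a_0)$ of its holders belong to group 1. Under Assumption 2.1, its holders have geographic distribution $w_g(1+tu'_g)$. The population consists of the following names:

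- Unlisted name $s$ has $np_s$ expected holders and slope $v'_s$. This slope is admissible for large $J$.
- Core $r$ is one name with $m$ expected holders and slope $a_r$.
- Each periphery is one name with $M-m$ expected holders. The slopes are $-a$ for $\mathcal L_0$ and $a$ for $\mathcal L_1$.

The unlisted margins are exactly $p$ and $w$, and $q=1/(2+\sigma\Delta)$. The two possible values of $q$ differ by at least $\Delta/5$.

Let $\mathcal E=\{U^2\le J^{1/3},\,V^2\le J^{1/3}\}$. Since $\mathbb EU^2=\mathbb EV^2=1$, this event has probability at least $1-2J^{-1/3}$. On $\mathcal E$ and for large $J$,
$$D=(a_1-a_0)\sqrt{1-U^2/J}\ge\varepsilon,\qquad \theta=\theta_1(1-U^2/J)(1-V^2/K)\ge\sqrt\Lambda.$$
The difference in Assumption 2.3(c) is at least $4/5$. If $\Lambda>0$, then
$$\frac{\sum_sp_s^2v_s^4}{\phi^4}=\frac{\sum_s(\beta_s-\sqrt{p_s}\,V)^4}{(K-V^2)^2}\le\frac{8(K+V^4)}{(K-V^2)^2}\le\frac1{\varepsilon J}.$$
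If $\Lambda=0$, then $v=0$ and part (d) is trivial. So on $\mathcal E$ the population belongs to $\mathcal P(\Lambda,m,M)$.

### S2.2 Two lemmas

Let $\mathbf P$ be the joint law of $\sigma$, the signs and the data. Let $\mathbf Q$ be the auxiliary law that uses $u^\circ,v^\circ$ in place of $u',v'$ in every Poisson mean.

**Lemma S2.** *Suppose $M\le J$ and $J$ is large. If an event determined by $\sigma$ and the data has $\mathbf Q$-probability at least $1/8$, then it has $\mathbf P$-probability at least $c$.*

*Proof.* Let $\mathbf Q'$ use $u'$ and $v^\circ$. We show that $\mathrm{KL}(\mathbf Q\|\mathbf Q')$ and $\mathrm{KL}(\mathbf Q'\|\mathbf P)$ are at most $C$, as divergences between laws of $\sigma$ and the data. The lemma then follows from two applications of the data processing inequality, in the form
$$\mathrm{KL}(Q\|P)\ge Q(E)\log\{1/P(E)\}-\log2.$$

The divergence between Poisson laws with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/\mu'$. Conditioning on $\sigma$ and all signs therefore gives $\mathrm{KL}(\mathbf Q'\|\mathbf P)\le2n\,\mathbb E\bar v^2=2\kappa$.

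For the other divergence, condition on $\sigma$ and $\alpha$ only. The listed counts contribute at most $CM\bar u^2$. The rows of the unlisted table are independent of them and of each other.

Fix a row $s$, and put $\nu=np_s$, $t=\sqrt{\kappa/\nu}$ and $N=\sum_gN_{sg}$. Let $\mathbb E_0$ refer to independent Poisson counts with means $\nu w_g$. The likelihood ratio for means $\nu w_g(1+f_g)$ is
$$Z_f=\prod_g(1+f_g)^{N_{sg}}e^{-\nu w_gf_g}.$$
The two laws of the row have densities $Z^\circ=(Z_{tu^\circ}+Z_{-tu^\circ})/2$ and $Z'=(Z_{tu'}+Z_{-tu'})/2$. With $b=(1-4At^2)^{-1/2}\le1+Ct^2$, we have
$$Z'\ge(Z_{tu'}Z_{-tu'})^{1/2}\ge b^{-N}.$$
Bounding KL by the chi-squared divergence shows that the row contributes at most $\mathbb E_0[b^N(Z^\circ-Z')^2]$. The Poisson generating function gives
$$\mathbb E_0[b^NZ_fZ_{f'}]=\exp\Big[\nu\sum_gw_g\{(b-1)(1+f_g+f'_g)+bf_gf'_g\}\Big].$$
Put $d=\nu(b-1)t\bar u$, $\kappa_0=b\kappa$ and $\kappa_1=b\kappa(1-\bar u^2)$. Expanding the square yields
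$$\mathbb E_0[b^N(Z^\circ-Z')^2]=e^{\nu(b-1)}\big\{\cosh\kappa_0+e^{\kappa_0}\sinh^2d-(2\cosh d-1)\cosh\kappa_1\big\}.$$
Here $\nu(b-1)\le C\kappa$, $|d|\le C\kappa|\bar u|$ and $\cosh\kappa_0-\cosh\kappa_1\le C\kappa^2\bar u^2$. The row therefore contributes at most $C\kappa^2\bar u^2$.

Summing over rows and using $\mathbb E\bar u^2=1/J$ gives $\mathrm{KL}(\mathbf Q\|\mathbf Q')\le C(M+K\kappa^2)/J\le C$. ∎

The next lemma is a squared-error version of the erasure comparison in Polyanskiy and Wu (2020, Section 4).

**Lemma S3.** *Let $Y$ be a sign and $O$ any observation. Suppose that, given $(\sigma,Y,O)$, a count $N$ has law $F_Y$. Let $N'$ be blank with probability $\eta\le\{\sum_i\sqrt{F_+(i)F_-(i)}\}^2$, independently of everything else, and equal to $Y$ otherwise. Then*
$$\mathbb E\operatorname{Var}(\sigma\mid O,N)\ge\mathbb E\operatorname{Var}(\sigma\mid O,N').$$

*Proof.* Condition on $O$ throughout. Write $\mathbb E[\sigma\mid Y]=c_0+c_1Y$ and $\mu=\mathbb P(Y=1)$. Then
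$$\mathbb E\operatorname{Var}(\sigma\mid N)=\mathbb E\operatorname{Var}(\sigma\mid Y)+c_1^2\,\mathbb E\operatorname{Var}(Y\mid N),$$
and the same identity holds for $N'$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{Var}(Y\mid N)=\operatorname{Var}(Y)\sum_i\frac{F_+(i)F_-(i)}{\mu F_+(i)+(1-\mu)F_-(i)}\ge\eta\operatorname{Var}(Y)=\mathbb E\operatorname{Var}(Y\mid N').\qquad∎$$

### S2.3 Proof of the lower bound in Theorem 3.1

First suppose $M>J$, so that $\omega\ge1/2$. Fix any signs in $\mathcal E$. The data laws for $\sigma=0$ and $\sigma=1$ differ only in core 1, and their divergence is at most $m\Delta^2$. Le Cam's two-point bound with $\Delta^2=1/(4m)$ gives risk at least $c/m$.

From now on $M\le J$. Steps 1–3 take place under $\mathbf Q$.

**Step 1: Replace the table by a network.** The count $N_{sg}$ has mean $\mu_{sg}(1+\alpha_g\beta_st_{sg})$, where $\mu_{sg}=np_sw_g$ and
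$$\mu_{sg}t_{sg}^2=\theta_1/\sqrt{JK},\qquad t_{sg}^2\le A\theta_1J^{-1/3}.$$
For its two possible laws, the squared sum in Lemma S3 equals
$$\exp\Big\{-2\mu_{sg}\Big(1-\sqrt{1-t_{sg}^2}\Big)\Big\}\ge\exp\{-\mu_{sg}t_{sg}^2(1+t_{sg}^2)\}\ge e^{-\tau},$$
where $\tau=\theta_1(1+A\theta_1J^{-1/3})/\sqrt{JK}$. Note that $JK\tau^2\le\Lambda+C_1J^{-1/3}$ for a constant $C_1$.

Apply Lemma S3 to one cell at a time. The Bayes squared error for $\sigma$ does not increase when the table is replaced by a random bipartite graph. Each edge $sg$ of this graph is present independently with probability $1-e^{-\tau}$, and if present it reveals $\alpha_g\beta_s$.

**Step 2: Count the informative people.** Give the analyst an additional, artificial core with Poisson means $mw_g\{1-(a_0+a_1)u_g^\circ\}$. In unit $g$, the three cores together have mean $3mw_g$, and the two peripheries together have mean $2(M-m)w_g$. The graph and the locations of all core and periphery people are therefore independent of $(\sigma,\alpha,\beta)$.

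What remains is each person's *type*, meaning which core or which periphery they belong to. Given the graph and the revealed products, the signs on each connected component are known up to a fair flip. These flips are independent of one another and of $\sigma$. Reveal the flip of every component containing at least two core or periphery people.

Given this information and $\sigma$, the types are independent. There are three cases:

- A person alone in a component has a uniformly distributed type, because the flip averages $u_g^\circ$ to zero.
- The law of a periphery person's type does not involve $\sigma$.
- For any other core person, the type probabilities are at least $1/4$ and change with $\sigma$ by at most $\Delta/24$. The resulting divergence is at most $\Delta^2$.

Let $\pi$ bound, over all $g$, the probability that the component of unit $g$ contains a core or periphery person. By the Mecke formula for Poisson processes, the expected number of people in the third case is at most $3m\pi$. The divergence between $\sigma=0$ and $\sigma=1$ in this enlarged experiment is therefore at most $3m\pi\Delta^2$.

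**Step 3: Bound the connection probability.** Exploration of a component is dominated by a branching process. Each unit has $\mathrm{Poisson}(K\tau)$ name children, and each name has $\mathrm{Poisson}(J\tau)$ unit children. Each unit is independently marked with probability $1-e^{-3Ah}$.

We may take $\pi$ to be the probability that this tree contains a mark. It satisfies
$$1-\pi=\exp\{-3Ah-K\tau(1-e^{-J\tau\pi})\}.$$
Using $-\log(1-\pi)\ge\pi+\pi^2/2$ and $1-e^{-t}\le t$, we obtain
$$\pi^2\le2(\delta+C_1J^{-1/3})\pi+6Ah.\tag{S9}$$

If $z\le4C_1J^{-1/3}$, then (S9) gives $\pi\le CJ^{-1/3}$. Since $m\le Jh\le Jz^2\le CJ^{1/3}$, we have $m\pi\le C$.

Otherwise $C_1J^{-1/3}<z/4$. If $\delta\le-\sqrt h$, the bracket in (S9) is at most $-z/4$, so $\pi\le12Ah/z=12A\omega$. If $\delta>-\sqrt h$, then (S9) gives $\pi\le Cz$, while (2) gives $\omega\ge z/4$.

In every case, $m\pi\le C\max\{1,m\omega\}$.

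**Step 4: Conclusion.** Choose $\Delta^2=c\min\{1,1/(m\omega)\}$, with $c\le1/4$ small enough that $3m\pi\Delta^2\le1/2$. By Pinsker's inequality, the two enlarged laws $Q_0,Q_1$ have total variation distance at most $1/2$. Their Bayes squared error is
$$\frac12\sum\frac{Q_0Q_1}{Q_0+Q_1}\ge\frac14\sum\min\{Q_0,Q_1\}\ge\frac18.$$
By Step 1, every test of $\sigma$ based on the original data errs with $\mathbf Q$-probability at least $1/8$. By Lemma S2, it errs with $\mathbf P$-probability at least a constant $c'>0$. For large $J$, the probability that it errs and that $\mathcal E$ holds is at least $c'-2J^{-1/3}\ge c'/2$.

Given an estimator $\hat q$, use the test that selects the nearer of the two values of $q$. Whenever this test errs, $|\hat q-q|\ge\Delta/10$. The worst-case risk over $\mathcal P(\Lambda,m,M)$ is therefore at least $c'\Delta^2/200$. ∎

## S3 Proofs of the corollaries

**Proof of Corollary 3.2.** In the populations of Section S2.1, $\sum_sp_sv'_s=0$. The unlisted totals are thus independent $\mathrm{Poisson}(nw_g)$ variables, whatever $\sigma$ and the signs may be. The listed counts do not involve $\Lambda$ or $\beta$.

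The joint law of $q$, the event $\mathcal E$ and the inputs of a list-rate estimator is therefore the same for every $\Lambda$. So the bound proved for $\Lambda=0$ applies, and in that case $h/2\le\omega\le h$.

When $M=m$, these populations have no periphery. In general, their overall share is
$$\mathbb P(R=1)=\frac{m+(n+2M-2m)q}{n+2M}.$$
This is a fixed affine function of $q$, with slope at least $1/3$ when $m\le n$. Both lower bounds transfer to it. ∎

**Proof of Corollary 3.3.** Contamination moves $\mathbb E\zeta_r$ along $x$ by at most $\lambda D$. This adds $2\lambda D\|\Pi x\|$ to the right side of (S4), and hence at most $C\lambda^2$ to the risk bound.

For the lower bound, take $\Delta=\lambda$ and any signs in $\mathcal E$, but give core 1 the slope $a$ under both values of $\sigma$. Its contamination is at most $\Delta/(2+\Delta)\le\lambda$. The two data laws now coincide, while the values of $q$ differ by at least $\lambda/5$. The risk is therefore at least $\lambda^2/100$. The lower bound of Theorem 3.1 also applies, because the class has only grown. ∎
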